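\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\av}[1]{\left\langle #1\right\rangle_{\rho}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}{\Large\textbf{Kinetics beyond the golden rule: L\'evy--Rosenzweig--Porter dynamics in Floquet systems with deterministic hopping}}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf We prove a kinetic limit for quantum hopping whose amplitudes follow a power law of index $1<\mu<2$, without assuming that the amplitudes are random or independent. We consider Floquet operators $U=SD$. Here $S$ is a deterministic unitary close to the identity, whose rows obey the power law near a scale $\Gamma_0\to0$ and a weak expansion condition. The random phases in $D$ consist of a pairwise independent part and an independent Cauchy part, whose width may be a small power of $\Gamma_0$. At times of order $1/\Gamma_0$ the return probability converges to the one predicted for the L\'evy--Rosenzweig--Porter ensemble, and autocorrelation functions obey an explicit non-Markovian equation. With such phases, the theorem applies to a particle or a central spin tunnelling with amplitude $e^{-\lambda L}$ in a bath of $L$ spins, although no heavy tail is put into its hopping. The emergent index $\mu(\lambda)$ decreases from $2$ to $1$ across a window which ends at the localisation transition. In this window, for $L\to\infty$ and then $\Gamma_0t\to\infty$, the bath spins relax as $\exp[-(1+o(1))(\Gamma_0t)^{\mu/2}]$.}

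\tableofcontents

\section{Introduction}

Many-body localisation (MBL) is often discussed as Anderson localisation \cite{Anderson} of a fictitious particle hopping in Fock space \cite{AGKL,GMP,BAA}. The effective hopping amplitudes are broadly distributed. They are also strongly correlated, since a few couplings generate exponentially many of them. Random matrix models keep the first feature and discard the second. In the L\'evy--Rosenzweig--Porter (LRP) ensemble \cite{Monthus,BT}, built on L\'evy matrices \cite{CB}, the amplitudes are independent and have a tail of index $1<\mu<2$, so that the golden rule fails.

Lunkin and Tikhonov \cite{LT} solved the cavity equation of this ensemble. They found a stable law for the level width, computed the correlation function of the local density of states (LDOS), and argued that the return probability is a stretched exponential with exponent $\mu/2$. Their discussion leaves two questions. Is there a many-body problem which maps onto the LRP ensemble? And does a spin autocorrelation function have the stretch exponent $\mu/2$, or the exponent $\mu-1$ proposed for prethermal spin chains in Ref.~\cite{Long}?

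We show that independence of the amplitudes is not needed. Theorem~\ref{thm:main} gives the kinetic limit for any deterministic hopping unitary which satisfies three conditions: a norm bound and two counting conditions. The hopping graph may have many short loops, and no random signs suppress interference. Theorem~\ref{thm:bath} verifies the conditions for a particle in a spin bath, where the hopping is a one-body operator. In this model the LRP theory is exact on a whole interval of couplings adjacent to the localisation transition, and the stretch exponent of the bath spins is $\mu/2$.

The results have three restrictions. Time is discrete. The large-system limit is taken before the long-time limit. Finally, the quasi-energies must contain an independent Cauchy component. In the spin bath this component may be exponentially small in the number of spins, but we cannot remove it.

The limiting formulas have non-rigorous antecedents for independent amplitudes. The return probability is that of Ref.~\cite{LT}. Up to an on-site term, the propagator is the one found by supersymmetry by Safonova, Lunkin and Feigel'man \cite{SLF}; a related ladder approximation is given in Ref.~\cite{Lunkin}. Khaymovich and Kravtsov \cite{KK} argued, in the Wigner--Weisskopf approximation, that independent amplitudes with a large-deviation distribution produce stretched exponentials. On the rigorous side, cavity equations for L\'evy matrices \cite{BAG,ALM} and results on Rosenzweig--Porter models \cite{vSW,CEH} use the randomness of the off-diagonal entries. The classical weak-coupling limits \cite{Spohn,EY} lead to a Markovian equation with golden-rule rates. We know of no earlier derivation of LRP kinetics for general deterministic hopping.

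Section~\ref{sec:prelim} introduces the model, the main theorem and the cavity equation. Section~\ref{sec:width} finds the distribution of the level widths, and Section~\ref{sec:dyn} uses it to obtain the dynamics. Section~\ref{sec:bath} treats the spin bath, and Section~\ref{sec:disc} discusses the results. The Appendices contain the two estimates which replace the independence of the amplitudes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

We consider a sequence of unitaries $U=SD$ on $\ell^2(X)$, $|X|=N$, together with a sequence of scales $\Gamma_0\to0$. Limits are taken along this sequence. Fix $1<\mu<2$ and put
\begin{equation}
a=\frac\mu2,\qquad A=\frac{a}{\Gamma(2-1/a)},\qquad A'=\frac{1-a}{\Gamma(2-1/a)},\qquad
c_\mu=\frac{\Gamma(a)^3}{\Gamma(1-a)\Gamma(\mu-1)\Gamma(2-1/a)}.
\end{equation}
The unitary $S$ is deterministic, with $|S_{xy}|=|S_{yx}|$. Write $b_{xy}=|S_{xy}|/\Gamma_0$ for $x\ne y$, and $b_{xx}=0$. We assume that the following hold with some constants $c_0\in(0,1/2]$ and $c_1,C>0$.
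\begin{itemize}
\item[(S1)] \emph{Weak hopping.} $\|S-1\|\le g_0:=\Gamma_0^{c_0}$.
\item[(S2)] \emph{Power law.} The quantity $\Gamma_0\,\#\{y:b_{xy}>b\}$ is at most $Cb^{-\mu}$ for all $x$ and all $b>0$. For each fixed $b$ it converges to $c_\mu b^{-\mu}$, uniformly in $x$.
\item[(S3)] \emph{Expansion.} Let $\mathcal N_y=\{x:\Gamma_0^{c_1}\le b_{xy}\le\Gamma_0^{-c_1}\}$. For every $y$ there is a set $\cZ_y$ with $|\cZ_y|\le g_0^{-(\mu-1)/2}$ such that $|\mathcal N_y\cap\mathcal N_z|\le\Gamma_0^{-1+c_1}$ for all $z\notin\cZ_y$.
\end{itemize}
With this $c_\mu$, the scale $\Gamma_0$ is the typical width of Ref.~\cite{LT} for the level density $P_D=1/2\pi$. A site has about $1/\Gamma_0$ neighbours with amplitude of order $\Gamma_0$. Condition (S3) says that, with few exceptions, two sites share only a small fraction of them.

The matrix $D$ is diagonal and random.
\begin{itemize}
\item[(D)] $D_x=D^0_x\xi_x$, with both factors on the unit circle. The $D^0_x$ are pairwise independent, and their joint law is invariant under a common rotation. The $\xi_x$ are i.i.d., independent of $D^0$, and satisfy $\E\,\xi_x^k=e^{-\delta|k|}$ for $k\in\mathbb Z$.
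\end{itemize}
Thus $\arg\xi_x$ is a Cauchy variable of width $\delta$, taken modulo $2\pi$. Independent uniform phases $D_x$ are a special case.

\subsection{The kinetic limit}

We call a function $\chi$ on $X$ with $|\chi|=1$ a \emph{mode with multiplier} $q\in[-1,1]$ if, for each $b>0$ and uniformly in $x$,
\begin{equation}\label{mode}
\Gamma_0\sum_{y:\,b_{xy}>b}\bar\chi(x)\chi(y)\to q\,c_\mu b^{-\mu}.
\end{equation}
In words, one hop multiplies $\chi$ by $q$ on average. Plane waves and spins will be examples, and $\chi=1$ is a mode with $q=1$. The return probability and the autocorrelation function of $\chi$ are
\begin{equation}
R(t)=\frac1N\sum_x\E|\langle x|U^t|x\rangle|^2,\qquad
R_\chi(t)=\frac1N\sum_{x,y}\bar\chi(x)\chi(y)\,\E|\langle y|U^t|x\rangle|^2 .
\end{equation}
For $\varkappa>0$ define $Y=Y(\varkappa)>0$ and $V_\alpha=V_\alpha(\varkappa)$ by
\begin{equation}\label{Y}
Y=A'\int_0^\infty\big(1-e^{-\varkappa t-Yt^a}\big)t^{a-2}dt,\qquad
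V_\alpha=\int_0^\infty t^{\alpha-1}e^{-\varkappa t-Yt^a}dt .
\end{equation}
The first equation is the self-consistency equation of Ref.~\cite{LT}, with $Y=(\gamma_0/\Gamma_0)^a$. Its right side is positive and concave in $Y\geq0$, and lies between $Y^{(1-a)/a}$ and $Y^{(1-a)/a}+C\varkappa^{1-a}$. Hence there is a unique solution, $Y\ge1$, $Y(0+)=1$, and $Y=O(\varkappa^{1-a})$ for large $\varkappa$.

\begin{theorem}\label{thm:main}
Assume (S1)--(S3) and (D). There is $\epsilon_0=\epsilon_0(\mu,c_0,c_1)>0$ such that the following holds if $\Gamma_0^{\epsilon_0}\le\delta\le1$. For every mode $\chi$ with multiplier $q$, locally uniformly in $t\ge0$,
\[
R(\lfloor t/\Gamma_0\rfloor)\to F_0(t),\qquad R_\chi(\lfloor t/\Gamma_0\rfloor)\to F_q(t),
\]
where $F_q$ is the continuous function with Laplace transform
\begin{equation}\label{Fq}
\hat F_q(\varkappa)=V_1+\frac{qAV_a^2}{1-qAV_{\mu-1}} .
\end{equation}
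The corresponding spectral measures, with frequency in units of $\Gamma_0$, converge weakly.
\end{theorem}

The spectral measure of $R$ is the LDOS correlation function, and $\hat F_0=V_1$ is the formula found for it in Ref.~\cite{LT}.

\subsection{Green function and cavity equation}

Fix $\varkappa>0$, put $\eta=\varkappa\Gamma_0$ and $r=\sqrt{1-\eta}$, and define
\begin{equation}\label{G}
G=(S^\dagger-rD)^{-1}=\sum_{t\ge0}r^tU^{t+1}D^{-1}.
\end{equation}
Let $D^{\hat x}$ be $D$ with $D_x$ set to zero, and let $G^{\hat x}=(S^\dagger-rD^{\hat x})^{-1}$. Both $G$ and $G^{\hat x}$ have norm at most $2/\eta$. The quantities
\[
u_x=G^{\hat x}|x\rangle,\quad f_x=G^{\hat x}_{xx},\quad n_x=\|u_x\|^2,\quad \zeta_x=\varkappa n_x,\quad
m_x=\bar\chi(x)\frac{\langle u_x|\chi|u_x\rangle}{n_x}
\]
do not depend on $\xi_x$, and $|m_x|\le1$. The level width, in units of $\Gamma_0$, is $\zeta_x-\varkappa$. With $\Delta_x=1-rD_xf_x$, the rank-one formula gives
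\begin{equation}\label{rankone}
G=G^{\hat x}+\frac{rD_x}{\Delta_x}G^{\hat x}|x\rangle\langle x|G^{\hat x},\qquad
G|x\rangle=\frac{u_x}{\Delta_x},\qquad k_x:=\|G|x\rangle\|=\frac{\sqrt{n_x}}{|\Delta_x|}.
\end{equation}
Taking the norm and the $x$-component of $S^\dagger u_x=|x\rangle+rD^{\hat x}u_x$, we find
\begin{equation}\label{ward}
n_x\ge1,\qquad \eta n_x=1-r^2|f_x|^2,\qquad |\Delta_x|\ge\eta n_x/2,\qquad |f_x-1|\le g_0\sqrt{n_x}.
\end{equation}
The same computation for the adjoint shows that the row $\langle x|G^{\hat x}$ also has squared norm $n_x$. Finally, put $v_x=\sum_{y\ne x}\bar S_{xy}|y\rangle$. Applying $G$ to $(S^\dagger-rD)|x\rangle$ gives
\begin{equation}\label{column}
|x\rangle-Gv_x=\frac{\bar S_{xx}-rD_x}{\Delta_x}\,u_x .
\end{equation}

We denote by $\E_x$ the average over $\xi_x$ alone. Under $\E_x$ the density of $D_x$ with respect to the uniform measure is a Poisson kernel. It lies between $c\delta$ and $C/\delta$ and has Lipschitz constant at most $C/\delta^2$. Let $\rho_x$ be its value at $D_x=1$. This is a function of $D_x^0$, so the $\rho_x$ are pairwise independent, and $\E\rho_x=1$. We use the probability average
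\[
\av{H}=\frac1N\sum_x\E[\rho_xH_x].
\]

We write $H\prec H'$ if $H\le C'(\delta^{-1}\ln\Gamma_0^{-1})^{C}H'$. A number is \emph{negligible} if its modulus is $\prec\Gamma_0^c$ for some $c>0$. The exponents $C,c$ depend only on $\mu,c_0,c_1$. Prefactors may also depend on $\varkappa$ and on other fixed parameters. Put
\[
B=\Gamma_0^{-\epsilon},\qquad \cE_x=\{y:B^{-1}\le b_{xy}\le B\},\qquad\text{so that}\quad|\cE_x|\le CB^2/\Gamma_0 .
\]
We shall meet finitely many expressions $B^C\Gamma_0^c$ with $C,c$ independent of $\epsilon$. We choose $\epsilon\in(0,c_1]$ so small that they are negligible. We then choose $\epsilon_0$ so small that all negligible quantities below tend to zero.

The LDOS at quasi-energy zero, smoothed on the scale $\eta$ and multiplied by $2\pi$, is
\begin{equation}\label{nu}
\nu_x=\eta k_x^2=\frac{1-r^2|f_x|^2}{|1-rD_xf_x|^2}.
\end{equation}
We also write $\ell_x=\Gamma_0\nu_x$, so that $\ell_x\le4/\varkappa$. If interference between neighbours could be ignored in Eq.~(\ref{column}), the width would be the sum $\gamma_x=\gamma_x^{1}$, where
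\begin{equation}
\gamma_x^\chi=\sum_{y\in\cE_x}\bar\chi(x)\chi(y)\,m_y\,b_{xy}^2\ell_y .
\end{equation}
Here and below, the superscript $1$ refers to $\chi=1$, for which $m_y=1$. The next two statements are proved in Appendix~\ref{app:cavity}.

\begin{lemma}\label{lem:apriori}
Uniformly in $x$ and $t>0$, $\Prob(n_x>t)\prec t^{-a}$. If $0\le H\le2$ does not depend on $\xi_x$, then $\E[k_xH]\prec(\E H)^{1-1/\mu}$.
\end{lemma}

\begin{proposition}[Cavity equation]\label{prop:cavity}
For every $\chi$ with $|\chi|=1$, the average
$N^{-1}\sum_x\E\min\{1,|\zeta_xm_x-\varkappa-\gamma_x^\chi|\}$ is negligible.
\end{proposition}

\subsection{Local density of states}

The average over a single phase can be done explicitly.

\begin{lemma}\label{lem:onesite}
Let $h$ be a function on $[0,\infty)$ whose modulus and Lipschitz constant are at most $1$. Then
\[
\Big|\E_y[\nu_yh(\ell_y)]-\rho_y\int_0^{2\pi}h\Big(\frac{2+2\cos\varphi}{\zeta_y}\Big)\frac{d\varphi}{2\pi}\Big|\prec g_0\sqrt{n_y}.
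\]
\end{lemma}

\begin{proof}
Write $rD_yf_y=\alpha e^{i\vartheta}$ with $\alpha=r|f_y|$. By Eq.~(\ref{nu}), $\nu_y\,d\vartheta/2\pi$ is a probability measure, and $|\Delta_y|^2$ has mean $\eta n_y$ under it. We have $|D_y-1|\le|\Delta_y|+|f_y-1|+\eta$ and $\sqrt\eta\le Cg_0$. Replacing the density of $D_y$ by $\rho_y$ therefore costs $\prec g_0\sqrt{n_y}$.

Now substitute $e^{i\varphi}=(e^{i\vartheta}-\alpha)/(1-\alpha e^{i\vartheta})$. Then $d\varphi=\nu_yd\vartheta$ and $\ell_y=|1+\alpha e^{i\varphi}|^2/\zeta_y$. Since $1-\alpha^2=\Gamma_0\zeta_y$, replacing $\alpha$ by $1$ changes $\ell_y$ by at most $4\Gamma_0$.
\end{proof}

\section{The distribution of the level widths}\label{sec:width}

The sum $\gamma_x$ is dominated by a few resonant neighbours. If these formed a Poisson process, the Laplace exponent of $\gamma_x$ would be $\Lambda_x=\Lambda_x^1$, where
\begin{equation}
\Lambda_x^\chi(s)=\sum_{y\in\cE_x}\bar\chi(x)\chi(y)\,m_y\,\E_y\big[1-e^{-sb_{xy}^2\ell_y}\big].
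\end{equation}
This exponent is itself random. Appendix~\ref{app:poisson} proves the Poisson property in the following form.

\begin{lemma}\label{lem:poisson}
Fix $s>0$ and put $Z_x=e^{-s\gamma_x}-e^{-\Lambda_x(s)}$.
\begin{itemize}
\item[(i)] $\av{Z}$, $\av{Z\,\partial_s\Lambda^\chi}$ and $\av{(\gamma^\chi-\partial_s\Lambda^\chi)e^{-s\gamma}}$ are negligible.
\item[(ii)] Let $Q_{x'}=\Gamma_0\sum_{x\in\cE_{x'}}c_{x'x}\rho_xZ_x$, with deterministic real coefficients $|c_{x'x}|\le CB^2$. Then $\av{|Q|}$ is negligible.
\end{itemize}
\end{lemma}

To close the equations we express $\Lambda^\chi_x$ through the widths of the neighbours. As in the theory of sparse matrices \cite{MF}, a Bessel kernel appears. For $l=(2+2\cos\varphi)/\zeta$,
\begin{equation}\label{bessel}
\int_0^{2\pi}\frac{1-e^{-ul}}{l}\frac{d\varphi}{2\pi}=\int_0^\infty(1-e^{-t\zeta})\,j(u,t)\,dt,\qquad j(u,t)=\frac ut J_1(2\sqrt{ut})^2 .
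\end{equation}
Indeed, both sides equal $\sum_{k\ge0}(-1)^k\binom{2k}{k}u^{k+1}\zeta^{-k}/(k+1)!$. On the right one uses $\int_0^\infty j\,dt=u$ and the power series of $J_1^2$. Moreover,
\begin{equation}\label{jbound}
j(sb^2,t)\le Ct^{-2}\min\{(b\sqrt{st})^4,\,b\sqrt{st}\},\qquad
\int_0^\infty j(sb^2,t)\,\mu c_\mu b^{-1-\mu}db=A's^at^{a-2}.
\end{equation}
The powers in the second formula follow by scaling. To fix the constant, put $u=b^2$ and $\zeta=1$ in Eq.~(\ref{bessel}) and integrate against $\mu c_\mu b^{-1-\mu}db$. The left side becomes $c_\mu\Gamma(1-a)\Gamma(\mu-1)/\Gamma(a)^2$. On the right we use
\begin{equation}\label{power}
\int_0^\infty(1-e^{-t\zeta})t^{a-2}dt=\frac{\Gamma(a)}{1-a}\zeta^{1-a}.
\end{equation}

Let $\cJ_{xy}=\Gamma_0j(sb_{xy}^2,t)$ for $y\in\cE_x$, and $\cJ_{xy}=0$ otherwise. Lemma~\ref{lem:onesite} for a multiple of $h(l)=(1-e^{-ul})/l$, together with Lemma~\ref{lem:apriori}, gives
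\begin{equation}\label{Lambda}
\E\Big|\Lambda_x^\chi(s)-\int_0^\infty\sum_y\cJ_{xy}\,\bar\chi(x)\chi(y)\,\rho_ym_y(1-e^{-t\zeta_y})\,dt\Big|\prec(s+s^2)B^6g_0 .
\end{equation}
Put $\cJ_y^\chi=\sum_x\cJ_{xy}\rho_x\bar\chi(x)\chi(y)$ and $\cJ_y=\cJ_y^1$. Exchanging the sums, for any $H$,
\begin{equation}\label{exchange}
\frac1N\sum_x\E\Big[\rho_x\sum_y\cJ_{xy}\bar\chi(x)\chi(y)\rho_yH_y\Big]=\av{\cJ^\chi H}.
\end{equation}
By (S2) and Eq.~(\ref{jbound}), $\sum_x\cJ_{xy}\le Cs^at^{a-2}$ and $\cJ_{xy}\le C\Gamma_0B^2s^at^{a-2}$. Using also the pairwise independence of the $\rho_x$, we get, uniformly in $y,s,t$,
\begin{equation}\label{Jbounds}
\E\cJ_y\le Cs^at^{a-2},\qquad \cJ_y\prec s^at^{a-2},\qquad \E|\cJ_y^\chi-\E\cJ_y^\chi|\prec B\Gamma_0^{1/2}s^at^{a-2}.
\end{equation}
For a mode with multiplier $q$, Eqs.~(\ref{mode}) and (\ref{jbound}) identify the limit of $\E\cJ_y^\chi$. Thus, for fixed $s,t$,
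\begin{equation}\label{Jlimit}
\av{|\cJ^\chi-qA's^at^{a-2}|}\to0 .
\end{equation}

The bounds of Lemma~\ref{lem:apriori} contain diverging factors. We first remove them.

\begin{lemma}\label{lem:tight}
For all $s,t>0$ and all small enough $\Gamma_0$,
\[
\av{1-e^{-t\zeta}}\le C\sqrt t,\qquad \av{\cJ(1-e^{-t\zeta})}\le Cs^at^{a-2}\min\{1,\sqrt t\}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:apriori} gives $\av{1-e^{-t\zeta}}\prec t^a$. Since $a>1/2$, a quantity which is both negligible and $\prec t^a$, uniformly in $t$, is eventually at most $\min\{1,\sqrt t\}$. We apply this to the fluctuation of $\cJ$ in Eq.~(\ref{Jbounds}) and obtain
\begin{equation}\label{Jsplit}
\av{\cJ(1-e^{-t\zeta})}\le Cs^at^{a-2}\Big(\av{1-e^{-t\zeta}}+\min\{1,\sqrt t\}\Big).
\end{equation}
Let $M=1+\av{\zeta^{1-a}}$, which is finite. For $s\le1$, Eqs.~(\ref{power})--(\ref{exchange}) and (\ref{Jsplit}) bound $\av{\Lambda(s)}$ by $CMs^a$ plus a negligible term.

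The function $1-e^{-v}$ is subadditive, so $\av{1-e^{-s\gamma}}\le\av{\Lambda(s)}$. By Proposition~\ref{prop:cavity}, the excess of $\av{1-e^{-s\zeta}}$ over $CMs^a$ is negligible, uniformly in $s\le1$. It is also $\prec s^a$. Hence $\av{1-e^{-s\zeta}}\le\min\{1,CM\sqrt s\}$ for all $s$. Inserting this in Eq.~(\ref{power}) gives $M\le1+CM^{2-2a}$. Since $2-2a<1$, we conclude that $M\le C$, and both claims follow.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $\varkappa$ be so large that $A\,\Gamma(\mu-1)\varkappa^{1-\mu}<1$. Then, for every $s>0$,
\[
\av{|\Lambda(s)-Ys^a|}\to0,\qquad \av{e^{-s\zeta}}\to e^{-\varkappa s-Ys^a}.
\]
Thus the level width has a one-sided stable limit of index $\mu/2$.
\end{proposition}

\begin{proof}
Let $d(s)=\limsup\av{|\Lambda(s)-Ys^a|}$. By Eq.~(\ref{Lambda}) and Lemma~\ref{lem:tight}, $d(s)\le Cs^a$. We compare the integrand of Eq.~(\ref{Lambda}), for $\chi=1$, with $A's^at^{a-2}(1-e^{-\varkappa t-Yt^a})$. At fixed $t$ make the replacements
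\[
e^{-t\zeta_y}\ \to\ e^{-\varkappa t-t\gamma_y}\ \to\ e^{-\varkappa t-\Lambda_y(t)}\ \to\ e^{-\varkappa t-Yt^a},
\]
and measure the errors in the norm $\av{|\cdot|}$. The first error tends to zero by Proposition~\ref{prop:cavity} and Eqs.~(\ref{exchange}), (\ref{Jbounds}). The second does so by Lemma~\ref{lem:poisson}(ii). The third is at most $e^{-\varkappa t}\av{\cJ\min\{1,|\Lambda(t)-Yt^a|\}}$. By Eq.~(\ref{Jlimit}) its upper limit is at most $A's^at^{a-2}e^{-\varkappa t}d(t)$. The remaining factor $\sum_y\cJ_{xy}\rho_y=\cJ_x$ converges by Eq.~(\ref{Jlimit}).

Lemma~\ref{lem:tight} supplies an integrable majorant in $t$, so Fatou's lemma and Eq.~(\ref{Y}) give
\[
d(s)\le A's^a\int_0^\infty e^{-\varkappa t}t^{a-2}d(t)\,dt\le A'\Gamma(\mu-1)\varkappa^{1-\mu}s^a\sup_t\frac{d(t)}{t^a}.
\]
Since $A'<A$, this forces $d=0$. The second claim follows from Proposition~\ref{prop:cavity} and Lemma~\ref{lem:poisson}(i).
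\end{proof}

\section{Return probability and autocorrelation functions}\label{sec:dyn}

\subsection{Proof of Theorem~\ref{thm:main}}

The law of $D$ is invariant under a common rotation, so different terms of Eq.~(\ref{G}) are orthogonal. Thus $\E|G_{yx}|^2=\sum_{t\geq0}r^{2t}\E|\langle y|U^{t+1}|x\rangle|^2$. Using Eqs.~(\ref{rankone}), (\ref{ward}) and Lemma~\ref{lem:onesite} with $h=1$, we find
\begin{align}
\eta\sum_{t\ge0}r^{2t}R(t+1)&=\frac1N\sum_x\E\Big[\nu_x\frac{|f_x|^2}{n_x}\Big]=\av{\varkappa/\zeta}+o(1),\label{abelR}\\
\eta\sum_{t\ge0}r^{2t}R_\chi(t+1)&=\frac1N\sum_x\E[\nu_xm_x]=\av{m}+o(1).\label{abelchi}
\end{align}
Let $\varkappa$ be as in Proposition~\ref{prop:stable}. Then Eq.~(\ref{abelR}) converges to $\varkappa V_1$.

For Eq.~(\ref{abelchi}), pass to a subsequence along which the bounded numbers $A\Gamma(a)\av{m\zeta^{1-a}}$ converge to some $\Omega$. By Eqs.~(\ref{power})--(\ref{exchange}), (\ref{Jlimit}) and Lemma~\ref{lem:tight},
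\[
\av{\Lambda^\chi(s)}=qA's^a\frac{\Gamma(a)}{1-a}\av{m\zeta^{1-a}}+o(1)\to\frac{q\Omega}{a}s^a .
\]
The function $\partial_s\Lambda_x^\chi$ is analytic for $\operatorname{Re}s>0$ and bounded there by $\Lambda_x(\operatorname{Re}s)/\operatorname{Re}s$. By Montel's theorem we may differentiate the limit, which gives $\av{\partial_s\Lambda^\chi}\to q\Omega s^{a-1}$.

We now apply Proposition~\ref{prop:cavity}, then Lemma~\ref{lem:poisson}(i), then Proposition~\ref{prop:stable}:
\begin{align*}
\av{(\zeta m-\varkappa)e^{-s\zeta}}&=e^{-\varkappa s}\av{\gamma^\chi e^{-s\gamma}}+o(1)\\
&=e^{-\varkappa s}\av{e^{-\Lambda(s)}\partial_s\Lambda^\chi}+o(1)\to q\Omega s^{a-1}e^{-\varkappa s-Ys^a}.
\end{align*}
The first step uses $|\gamma^\chi|\le\gamma$, and the last uses $s|\partial_s\Lambda^\chi|\le\Lambda(s)$. Therefore
\[
\av{\zeta m\,e^{-s\zeta}}\to(\varkappa+q\Omega s^{a-1})e^{-\varkappa s-Ys^a}.
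\]
By Lemma~\ref{lem:tight} the left side is bounded by $Cs^{-1/2}e^{-\varkappa s/2}$. We can thus integrate against $As^{a-1}ds$ and against $ds$. This gives
\[
\Omega=A(\varkappa V_a+q\Omega V_{\mu-1}),\qquad \av{m}\to\varkappa V_1+q\Omega V_a .
\]
Our choice of $\varkappa$ ensures $AV_{\mu-1}<1$. Hence $\Omega$ does not depend on the subsequence, and $\av m\to\varkappa\hat F_q(\varkappa)$.

It remains to invert the transform. Both $R(t)$ and $R_\chi(t)=N^{-1}\E\operatorname{Tr}(\bar\chi U^{-t}\chi U^t)$ have the form $\int e^{i\omega\Gamma_0t}\,d\mathsf m(\omega)$, with $\mathsf m$ a probability measure on $[-\pi/\Gamma_0,\pi/\Gamma_0]$. The left sides of Eqs.~(\ref{abelR}) and (\ref{abelchi}) equal $\varkappa\int(\varkappa-i\omega)^{-1}d\mathsf m+O(\Gamma_0)$. We have shown that these transforms converge for all large $\varkappa$. By analyticity and uniqueness of the Stieltjes transform, $\mathsf m$ has a unique vague limit. Its mass is $\lim_{\varkappa\to\infty}\varkappa\hat F_q=1$, because $Y=o(\varkappa^a)$ and $\varkappa V_a^2\to0$. The convergence is therefore weak, and the Fourier transforms converge locally uniformly. Formula (\ref{Fq}) extends to all $\varkappa>0$ by analyticity, see Eq.~(\ref{Vrep}) below. \qed

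\subsection{The kinetic equation and its long-time behaviour}

\begin{proposition}\label{prop:tail}
The function $\psi=AV_{\mu-1}$ is the Laplace transform of a probability law $\mathcal W$ with mean $1/[a\Gamma(2-1/a)]$. The limits in Theorem~\ref{thm:main} satisfy
\begin{equation}\label{renewal}
F_q(t)=(1-q)F_0(t)+q\,\mathcal W(t,\infty)+q\int_0^tF_q(t-s)\,\mathcal W(ds).
\end{equation}
As $t\to\infty$, $|F_q(t)|\le e^{-(1+o(1))t^{\mu/2}}$ if $|q|<1$, and $F_q(t)=e^{-(1+o(1))t^{\mu/2}}$ if $0\le q<1$.
\end{proposition}

Equation (\ref{renewal}) is a renewal equation of Montroll--Weiss type \cite{MW}, with waiting-time law $\mathcal W$. It takes the place of the golden-rule equation $\dot F_q=-(1-q)F_q$.

\begin{proof}
Start from $z_0=0$ and iterate
\[
z_{k+1}(\varkappa)=A'\int_0^\infty e^{-s^a}\big(1-e^{-\varkappa s-z_k(\varkappa)s^a}\big)s^{a-2}ds .
\]
By Eq.~(\ref{Y}), the $z_k$ increase to $Y-1$. By induction, $z_k$ is the Laplace exponent of a driftless subordinator $T_k$, whose L\'evy measures obey
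\[
\Pi_{k+1}=A'\int_0^\infty e^{-s^a}s^{a-2}\,\Prob\big(s+T_k(s^a)\in\cdot\,\big)\,ds .
\]
Since $Y(0+)=1$ and $Y=o(\varkappa)$ at infinity, $Y-1$ is the Laplace exponent of a subordinator $T$ without drift or killing. Also $T_k(v)\to T(v)$ in law. With $\tau(s)=s+T(s^a)$,
\begin{equation}\label{Vrep}
V_\alpha=\int_0^\infty s^{\alpha-1}e^{-s^a}\,\E e^{-\varkappa\tau(s)}\,ds .
\end{equation}
So $V_\alpha$ is the Laplace transform of a positive measure, and $\psi(0)=1$.

Integration by parts in Eq.~(\ref{Y}) gives
\begin{equation}\label{ibp}
1-\varkappa V_1=aYV_a,\qquad aY(1-\psi)=A\varkappa V_a .
\end{equation}
The second identity, as $\varkappa\to0$, gives the mean of $\mathcal W$. The two together turn Eq.~(\ref{Fq}) into $(1-q\psi)\hat F_q=(1-q)V_1+q(1-\psi)/\varkappa$, which is Eq.~(\ref{renewal}).

\emph{Upper bound.} Fix $\theta\in(0,1)$ and $I\in(0,1-\theta)$. The function $h(t)=\min\{\beta t,\theta t^a\}$ is subadditive. Hence $\E e^{h(T_k(v))}\le e^{vI_k}$, where $I_k=\int(e^h-1)d\Pi_k$. If $I_k\le I$, then
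\[
I_{k+1}\le A'\int_0^\infty e^{-s^a}\big(e^{h(s)+Is^a}-1\big)s^{a-2}ds .
\]
As $\beta\to0$ the right side tends to $1-(1-I)^{(1-a)/a}<I$. So for small $\beta$ all $I_k\le I$, and $\E e^{h(\tau(s))}\le e^{h(s)+Is^a}$. By Eq.~(\ref{Vrep}), we can make $\int e^hd\mathcal W$ as close to $1$ as we wish by taking first $I$ and then $\beta$ small. For $|q|<1$ we arrange $|q|\int e^hd\mathcal W<1$.

Let $\sigma(t)=\inf\{s:\tau(s)>t\}$, so that $\sigma(t)\le t$. The path $\tau$ consists of jumps and a drift of slope one. Therefore, for almost every $t$,
\begin{equation}\label{creep}
F_0(t)=\E\big[e^{-\sigma(t)^a};\ t\in\operatorname{range}\tau\big].
\end{equation}
It follows that $F_0(t)\le\int_0^\infty\Prob(\tau(s)>t)\,as^{a-1}e^{-s^a}ds\le Ce^{-h(t)}$. Likewise $\mathcal W(t,\infty)\le Ce^{-h(t)}$. Iterating Eq.~(\ref{renewal}) and using subadditivity gives $|F_q(t)|\le Ce^{-h(t)}$. Since $\theta<1$ was arbitrary, the upper bound follows.

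\emph{Lower bound.} For $0\le q<1$ the same iteration gives $F_q\ge(1-q)F_0$. Let $\Pi$ be the L\'evy measure of $T$. By the compensation formula, the probability that $\tau$ jumps over $t$ at some $s>s_0$ is
\[
\E\int_{s_0}^\infty as^{a-1}\,\Pi\big(t-\tau(s),\infty\big)\mathbf 1_{\tau(s)\le t}\,ds\le as_0^{a-1}\int_0^\infty\Pi(v,\infty)\,dv=as_0^{a-1}\E T(1).
\]
Here $\E T(1)<\infty$ by the exponential moment above. Taking first $s_0$ and then $t$ large shows that $\Prob(t\in\operatorname{range}\tau)\ge1/2$ for almost all large $t$. Equation (\ref{creep}) and continuity give $F_0(t)\ge e^{-t^a}/2$ for large $t$.
\end{proof}

\section{A particle in a spin bath}\label{sec:bath}

\subsection{Model and emergent index}

Let a particle move on a fixed $d$-dimensional torus of even side, with adjacency matrix $\mathsf A$ and coordination number $K$. The two-site torus describes a central spin. The particle interacts with $L$ spins, as in the spin-bath models of Refs.~\cite{PS,Ponte}. When the particle is on an even site, spin $i$ feels a field along the $z$ axis. On an odd site the field is tilted by the angle $2\theta_i$. We take $\theta_i=\theta(i/L)$, where $\theta:[0,1]\to(0,\pi/4)$ is Lipschitz and strictly increasing.

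A basis state is $x=(\mathbf j,\sigma)$, where $\mathbf j$ is the position and $\sigma_i=\pm1$ is the projection of spin $i$ on the local field. We put
\begin{equation}\label{bath}
S=e^{-ig\mathsf A}\otimes1,\qquad g=e^{-\lambda L},\qquad
D_x=\xi_x\exp\Big(-i\varepsilon_{\mathbf j}-i\sum_{l=1}^Lh_{\mathbf jl}\sigma_l\Big).
\end{equation}
The $\varepsilon_{\mathbf j}$ and $h_{\mathbf jl}$ are i.i.d.\ uniform on $[0,2\pi]$, and $\xi$ is as in (D). Condition (D) then holds. Indeed, the ratio of two entries of $D^0$ with the same $\mathbf j$ is uniform and independent of $\varepsilon_{\mathbf j}$. Without $\xi$ the model has only one- and two-body terms and $O(L)$ random parameters. The factor $\xi$ represents a weak generic interaction.

Define
\[
\phi(p)=\int_0^1\ln\big(\cos^p\theta(s)+\sin^p\theta(s)\big)ds,\qquad \lambda_p=\phi(p)-(p-1)\phi'(p).
\]
Since $\phi''>0$, $\lambda_p$ decreases strictly on $[1,2]$, from $\lambda_1=\phi(1)$ to $\lambda_2=-\phi'(2)>0$. For $\lambda_2<\lambda<\lambda_1$ define $\mu\in(1,2)$ by
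\begin{equation}\label{mu}
\lambda=\phi(\mu)-(\mu-1)\phi'(\mu).
\end{equation}
Let $\phi_L$ be the Riemann sum for $\phi$ at the points $i/L$. Let $\mu_L=\mu+O(1/L)$ solve Eq.~(\ref{mu}) with $\phi_L$ in place of $\phi$. Put
\begin{equation}\label{Gamma0}
\Gamma_*=g\,e^{L\phi_L'(\mu_L)},\qquad
\Gamma_0=\Gamma_*\Big(\frac{K}{\mu c_\mu\sqrt{2\pi L\phi''(\mu)}}\Big)^{1/(\mu_L-1)}.
\end{equation}

\begin{theorem}\label{thm:bath}
Let $\lambda>\lambda_2$ and $\lambda\ne\lambda_1$. There is $\epsilon_1>0$ such that the model (\ref{bath}) with $e^{-\epsilon_1L}\le\delta\le1$ has the following properties as $L\to\infty$.
\begin{itemize}
\item[(a)] If $\lambda<\lambda_1$, the conclusions of Theorem~\ref{thm:main} hold with $\mu$ and $\Gamma_0$ given by Eqs.~(\ref{mu}) and (\ref{Gamma0}). For a lattice momentum $\mathbf k$ and distinct fixed $s_1,\dots,s_n\in(0,1]$, the observable $\chi=e^{i\mathbf k\cdot\mathbf j}\prod_l\sigma_{\lceil s_lL\rceil}$ is a mode with multiplier
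\begin{equation}\label{q}
q=\frac{\cos k_1+\dots+\cos k_d}{d}\ \prod_{l=1}^n\frac{1-\tan^\mu\theta(s_l)}{1+\tan^\mu\theta(s_l)} .
\end{equation}
In particular, the limiting autocorrelation function of a bath spin is $\exp[-(1+o(1))t^{\mu/2}]$ at large rescaled time $t$.
\item[(b)] If $\lambda>\lambda_1$, then $\E\inf_t|\langle x|U^t|x\rangle|\ge1-e^{-cL}$ for some $c>0$, all $x$ and all large $L$.
\end{itemize}
\end{theorem}

The modes in (a) determine the joint law, at a given time, of the displacement of the particle and the flips of finitely many spins. For a bath spin, $F_q$ tends to zero, so the limiting spectral measure has no atom. The infinite-time average of the spin autocorrelation function therefore tends to $0$ in case (a). In case (b) it tends to $1$. Thus the window in (a) ends exactly at the localisation transition.

\subsection{Proof of part (a)}

Condition (S1) holds because $\|S-1\|\le Kg$ and $\ln\Gamma_0^{-1}$ is of order $L$.

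Describe a hop between sites of opposite parity by the pattern $e\in\{0,1\}^L$ of flipped spins. The overlap of the two bath states has modulus
\[
\mathcal O(e)=\prod_i(\cos\theta_i)^{1-e_i}(\sin\theta_i)^{e_i}.
\]
For adjacent positions $|S_{xy}|=g(1+O(g^2))\,\mathcal O(e)$. For other positions of opposite parity it is $O(g^3)\,\mathcal O(e)$. Apart from these, each row has a bounded number of off-diagonal elements, of size $O(g^2)$. Clearly $|S_{xy}|=|S_{yx}|$.

Introduce the probability measure $\mathbb Q(e)=\mathcal O(e)^{\mu_L}e^{-L\phi_L(\mu_L)}$. Under $\mathbb Q$ the $e_i$ are independent, with means $p_i=\tan^{\mu_L}\theta_i/(1+\tan^{\mu_L}\theta_i)$. These stay away from $0$ and $1/2$. The variable $\Upsilon=\ln(g\mathcal O/\Gamma_*)=-\sum_i(e_i-p_i)\ln\cot\theta_i$ is centred and has variance $L\phi_L''(\mu_L)$. The equation for $\mu_L$ says that $\mathbb Q(e)=\Gamma_*e^{\mu_L\Upsilon}$. Hence
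\begin{equation}\label{count}
\#\{e:g\mathcal O(e)>b\Gamma_0\}=\Gamma_*^{-1}\,\E_{\mathbb Q}\big[e^{-\mu_L\Upsilon};\ \Upsilon>\ln(b\Gamma_0/\Gamma_*)\big].
\end{equation}

The characteristic function of $\Upsilon$ has modulus at most $\exp[-c\sum_i\sin^2(\tfrac t2\ln\cot\theta_i)]$. This is at most $e^{-cLt^2}$ near $t=0$. It is exponentially small on compact sets which avoid $0$, because $\theta$ is continuous and not constant. These bounds and the central limit theorem are the inputs of the Fourier proof of Stone's local limit theorem \cite{Stone}. For a fixed interval $I$ it gives $\mathbb Q(\Upsilon\in u+I)\le C/\sqrt L$ for all $u$, and
\[
\mathbb Q(\Upsilon\in u+I)=\frac{|I|+o(1)}{\sqrt{2\pi L\phi''(\mu)}}\qquad\text{for }u=o(\sqrt L).
\]
By Eq.~(\ref{Gamma0}), $K\Gamma_0$ times the number (\ref{count}) is therefore at most $Cb^{-\mu_L}$, and it converges to $c_\mu b^{-\mu}$ for fixed $b$. In the upper bound we may replace $\mu_L$ by $\mu$, since the bound is trivial unless $|\ln b|\le CL$.

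The elements of size $O(g^3)\mathcal O(e)$ add at most $Cg^{2\mu}b^{-\mu}$. Those of size $O(g^2)$ add at most $C\Gamma_0^{1-\mu}g^{2\mu}b^{-\mu}$. This is $o(1)b^{-\mu}$, because $\Gamma_*^{\mu_L-1}=g^{\mu_L}e^{L\phi_L(\mu_L)}\ge g^{\mu_L}$. This proves (S2). Fixing finitely many $e_i$ does not change the local limit. So each spin in $\chi$ contributes a factor $1-2p_i$ to Eq.~(\ref{mode}), which proves Eq.~(\ref{q}).

For (S3), let $\cZ_y$ consist of the states whose spins differ from those of $y$ in fewer than $\alpha L$ places. For small $\alpha>0$ it has the required size. Let $z\notin\cZ_y$ differ from $y$ on the set $I$ of spins, and let $x\in\mathcal N_y\cap\mathcal N_z$. At most $Cg^{2\mu}\Gamma_0^{-1-2c_1}+C$ such $x$ have a position which is not adjacent to the positions of both $y$ and $z$.

For any other $x$, let $e$ be the flip pattern from $y$ to $x$. Comparing $|S_{xy}|$ with $|S_{xz}|$ gives
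\[
\Big|\sum_{i\in I}(1-2e_i)\ln\cot\theta_i\Big|\le Cc_1L .
\]
Under $\mathbb Q$ the sum has mean at least $c|I|\geq c\alpha L$. For small $c_1$, Hoeffding's inequality bounds the probability of this event by $e^{-c'\alpha L}$, with $c'$ independent of $c_1$. Each such pattern has $\mathbb Q(e)\ge\Gamma_0^{1+3c_1}$. There are thus at most $K\Gamma_0^{-1-3c_1}e^{-c'\alpha L}$ such $x$. For small $c_1$ this proves (S3). Part (a) now follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:tail}. \qed

\subsection{Proof of part (b)}

This part is an application of the fractional moment method \cite{AM,Joye}. Choose $p<1$ with $p\lambda>\phi(p)$. Then $\sum_{y\ne x}|S_{xy}|^p\le e^{-cL}$. Equations (\ref{rankone}), (\ref{column}), (\ref{nu}) and the first three relations in (\ref{ward}) hold for every $r\in[1/2,1)$, with $\eta=1-r^2$.

Projecting Eq.~(\ref{column}) off the site $x$ gives $|\bar S_{xx}-rD_x|\sqrt{n_x-1}\le2\sum_{y\ne x}|S_{xy}|k_y$. We have $\E_x|\bar S_{xx}-rD_x|^p\ge c\delta$ and $\E_y|\Delta_y|^{-p}\le C/\delta$. So $M=\max_x\E(n_x-1)^{p/2}$ obeys $M\le C\delta^{-2}e^{-cL}(1+M)$. For small $\epsilon_1$, $M/\delta$ is therefore exponentially small, uniformly in $r$.

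Rotation invariance gives $\E\nu_x=1$, and hence
\[
r^2\eta\,\E|G_{xx}|^2=\E\big[\nu_x(n_x^{-1}-\eta)\big]\ge1-\eta-CM/\delta .
\]
As $r\to1$ the left side tends to $\E\sum_lw_l^2$, where the $w_l$ are the masses of the atoms of the spectral measure of $|x\rangle$. Finally, $|\langle x|U^t|x\rangle|\ge2\max_lw_l-1\ge2\sum_lw_l^2-1$ for all $t$. \qed

\section{Discussion}\label{sec:disc}

The origin of the power law in the spin bath is simple. The golden-rule sum $\sum_eg^2\mathcal O(e)^2$ is dominated by hops in which spin $i$ flips with probability $\sin^2\theta_i$. For $\lambda>\lambda_2$ these hops are too few for any of them to be resonant in a typical state. The system must use weaker and more numerous ones, whose amplitude times their number is of order one. The logarithm of the amplitude varies over a range of order $L$. On a range of order one, the logarithm of the number of hops is therefore linear in it, with slope $-\mu$. The same mechanism produces stable laws for sums of random exponentials \cite{BBM}. For small angles $\lambda_1$ is of order $\theta$, while $\lambda_2$ is of order $\theta^2\ln(1/\theta)$. The LRP window then covers almost all of $(0,\lambda_1)$.

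Both exponents compared in Ref.~\cite{LT} are present in the spin autocorrelation function. By Eq.~(\ref{ibp}),
\[
1-\varkappa\hat F_q\simeq(1-q)A\Gamma(a)^2\varkappa^{1-\mu}\qquad(\varkappa\to\infty),
\]
so $\mu-1$ governs the onset of the decay. The tail has the exponent $\mu/2$, which tends to $1/2$ and not to zero as $\lambda\uparrow\lambda_1$. This confirms, for the spin bath, the distinction between short and long times drawn in Ref.~\cite{LT}. The coefficient of $(\Gamma_0t)^{\mu/2}$ equals one, so the smaller value fitted there is not the asymptotic one. Our results do not address the short-range chains of Ref.~\cite{Long}.

The waiting time between hops is not distributed like the lifetime of a basis state, because a hop prefers broad target levels. In the symmetric case, the ladder approximation of Ref.~\cite{Lunkin} amounts to replacing $\psi$ by $1-\varkappa V_1$. This overestimates the mean waiting time by the factor $\Gamma(2/\mu)\Gamma(2-2/\mu)$, which equals one at $\mu=2$ and diverges as $\mu\to1$. The mean found in Proposition~\ref{prop:tail} agrees with the diffusion constant of Ref.~\cite{SLF}.

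We have not treated the range $\lambda\le\lambda_2$, where we expect exponential decay, or the critical point $\lambda_1$. Our proof also needs $\delta$ to be much larger than $g$ and $\Gamma_0$. We expect Theorem~\ref{thm:bath}(a) to hold at $\delta=0$, but this is not proved here.

\appendix

\section{Applicability of the cavity equation}\label{app:cavity}

\subsection{Proof of Lemma~\ref{lem:apriori}}

Taking norms in $S^\dagger Gv=v+rDGv$ gives $\eta G^\dagger G=1+rDG+(rDG)^\dagger$. Here $rDG=\sum_{t\ge1}(rDS)^t$ is a power series in the $\xi_x$. As in Lloyd's model \cite{Lloyd}, averaging over them replaces each $\xi_x$ by $e^{-\delta}$. Hence, for every deterministic vector $v$,
\begin{equation}\label{lloyd}
\E\|Gv\|^2\le\frac{3\|v\|^2}{\eta\delta}.
\end{equation}
Also $\E_y|\Delta_y|^{-1}\le C\delta^{-1}\ln(1/\eta)\prec1$. So $\E k_y\prec M:=\max_x\E\sqrt{n_x}$, and $M$ is finite.

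Split $v_x=v_x^{>}+v_x^{\le}$ according to whether $b_{xy}>b$. We use the triangle inequality for the first part and Eq.~(\ref{lloyd}) for the second. By (S2),
\begin{equation}\label{split}
\E\|Gv_x^{>}\|\prec b^{1-\mu}M,\qquad \E\|Gv_x^{\le}\|^2\prec b^{2-\mu}.
\end{equation}
Under $\E_x$, the event $|\bar S_{xx}-rD_x|\ge c\delta$ has probability at least $1/2$. On this event Eq.~(\ref{column}) gives $\sqrt{n_x}\le C\delta^{-1}(1+\|Gv_x\|)$. Since $n_x$ does not depend on $\xi_x$, we obtain
\[
M\le\mathcal L\,(1+b^{1-\mu}M+b^{1-\mu/2})\qquad\text{with }\mathcal L\prec1 .
\]
The choice $b=(2\mathcal L)^{1/(\mu-1)}$ gives $M\prec1$.

In the same way, $\Prob(\sqrt{n_x}>t)\le2\,\Prob(1+\|Gv_x\|>c\delta t)$. Markov's inequality and Eq.~(\ref{split}) with $b=t$ show that this is $\prec t^{-\mu}$. Finally,
\[
\E[k_xH]\prec\E[\sqrt{n_x}H]\prec t\,\E H+t^{1-\mu},
\]
and we take $t=(\E H)^{-1/\mu}$. \qed

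\subsection{The effect of one phase}

Let $\osc_yH$ be the largest change of $H$ when $\xi_y$ varies and all other variables are fixed. Put $\ell_z^\chi=m_z\ell_z=\Gamma_0\eta\,\bar\chi(z)\langle z|G^\dagger\chi G|z\rangle$. We claim that, for every $y$ and every realisation,
\begin{equation}\label{osc}
\sum_z\osc_y\ell_z^\chi\le24/\varkappa .
\end{equation}
By Eqs.~(\ref{rankone}) and (\ref{ward}), $G=G^{\hat y}+\beta P$ with $|\beta|\le2/\eta$. Here $P$ has rank one and norm one, and does not depend on $\xi_y$. So $G^\dagger\chi G$ depends on $\xi_y$ only through the scalar coefficients of three fixed matrices of rank at most one. Each of the three terms has norm at most $4/\eta^2$. The moduli of the diagonal entries of a rank-one matrix sum to at most its norm. This proves Eq.~(\ref{osc}).

We also need a bound which depends on one phase only. The identity $(1-rD_z)G|z\rangle=|z\rangle+G(1-S^\dagger)|z\rangle$ gives
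\begin{equation}\label{omega}
\eta k_z\le\omega_z:=\min\Big\{2,\frac{3g_0}{|1-rD_z|}\Big\},\qquad \ell_z\le\frac{2\omega_z}{\varkappa},\qquad \E\,\omega_z\prec g_0 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:cavity}}

Call $H_x$ \emph{small} if $N^{-1}\sum_x\E\min\{1,|H_x|\}$ is negligible. By Lemma~\ref{lem:apriori}, a small quantity stays small when multiplied by $\sqrt{n_x}$.

Let $v_x'$ be the restriction of $v_x$ to $\cE_x$. By Eq.~(\ref{split}), $\|G(v_x-v_x')\|$ is small. By Eq.~(\ref{ward}), $f_x-1$ is small. The scalar factor in Eq.~(\ref{column}) differs from $1$ by at most $2g_0k_x$, which is small. Hence the part of $u_x$ orthogonal to $|x\rangle$ equals $-Gv_x'$, up to a vector of small norm. It follows that
\[
\zeta_xm_x-\varkappa-\varkappa\,\bar\chi(x)\langle v_x'|G^\dagger\chi G|v_x'\rangle
\]
is small. The diagonal terms of the last quadratic form give exactly $\gamma_x^\chi$. It remains to show that the interference term
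\begin{equation}\label{interference}
\sum_{\substack{y,z\in\cE_x\\ y\ne z}}|S_{xy}||S_{xz}|\,I_{zy},\qquad I_{zy}=|\langle z|G^\dagger\chi G|y\rangle|\le k_yk_z,
\end{equation}
is small.

After summation over $x$, the pair $y,z$ has the weight $W_{yz}=\sum_{x\in\cE_y\cap\cE_z}|S_{xy}||S_{xz}|$. By (S2), $\sum_{y\in\cE_x}|S_{xy}|\le CB$. Together with (S3) this gives
\begin{equation}\label{W}
\sum_zW_{yz}\le CB^2,\qquad W_{yz}\le CB^4\Gamma_0,\qquad W_{yz}\le B^2\Gamma_0^{1+c_1}\quad\text{for }z\notin\cZ_y .
\end{equation}
We treat three kinds of pairs.

\emph{Exceptional pairs.} For $z\ne y$, $\omega_z$ does not depend on $\xi_y$. By Eq.~(\ref{omega}) and Lemma~\ref{lem:apriori}, $\E I_{zy}\le\eta^{-1}\E[k_y\omega_z]\prec\eta^{-1}g_0^{1-1/\mu}$. Hence
\[
\sum_{z\in\cZ_y\setminus\{y\}}W_{yz}\,\E I_{zy}\prec B^4g_0^{(\mu-1)(1/\mu-1/2)},
\]
which is negligible because $\mu<2$.

\emph{Pairs containing a bad site.} Put $\cD_y=\sum_{z\notin\cZ_y}W_{yz}\nu_z$. Then $\E\cD_y\prec B^2$. By Eqs.~(\ref{osc}) and (\ref{W}), changing any one phase changes $\cD_y$ by at most $CB^2\Gamma_0^{c_1}\le1$.

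Let $T=B^p$, where $p$ is a large constant depending only on $\mu$. Call $y$ \emph{bad} if $n_y>T$ or $\cD_y>T$. This event is contained in $\{n_y>T\}\cup\{\sup_{\xi_y}\cD_y>T\}$. The latter does not depend on $\xi_y$ and has probability $\prec B^2T^{-1/2}$.

Pairs containing a bad site contribute at most $2H_xH_x'$ to Eq.~(\ref{interference}). Here $H_x=\sum_{y\in\cE_x}|S_{xy}|k_y$, and $H_x'$ is the same sum restricted to bad sites. By Lemma~\ref{lem:apriori} and the Cauchy--Schwarz inequality,
\[
\E\min\{1,H_xH_x'\}\le(\E H_x\,\E H_x')^{1/2}\prec B\,(B^2T^{-1/2})^{(1-1/\mu)/2}\le B^{-1}.
\]

\emph{The remaining pairs.} The idea is to compare the average of $I_{zy}$ with its part coming from resonant $z$. Resonant sites are sparse, so an $\ell^2$ bound in $z$ then suffices.

Put $\Xi_{zy}=I_{zy}+2\eta^{-1}|G_{zy}|$. Since $\|G\|\le2/\eta$,
\begin{equation}\label{Xi}
\sum_z\Xi_{zy}^2\le16\,\eta^{-2}k_y^2 .
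\end{equation}
Equation (\ref{rankone}) at the site $z$ gives $G_{zy}=G^{\hat z}_{zy}/\Delta_z$ and
\[
\bar\Delta_z\langle z|G^\dagger\chi G|y\rangle=\langle u_z|\chi G^{\hat z}|y\rangle+\frac{rD_z\langle u_z|\chi|u_z\rangle}{\Delta_z}\,G^{\hat z}_{zy}.
\]
By Eq.~(\ref{ward}), the last term has modulus at most $2\eta^{-1}|G^{\hat z}_{zy}|$. Therefore
\[
H\le|\Delta_z|\,\Xi_{zy}\le3H,\qquad H=\max\big\{|\langle u_z|\chi G^{\hat z}|y\rangle|,\ 2\eta^{-1}|G^{\hat z}_{zy}|\big\},
\]
and $H$ does not depend on $\xi_z$. The upper bound gives $\E_zI_{zy}\prec H$. Since $\sqrt{\ell_z}/|\Delta_z|=\nu_z/\sqrt{\zeta_z}$ and $\E_z\nu_z\ge c\delta$, the lower bound gives $\E_z[\Xi_{zy}\sqrt{\ell_z}]\ge c\delta H/\sqrt{\zeta_z}$. Consequently
\begin{equation}\label{resonance}
\E_zI_{zy}\prec\sqrt{n_z}\;\E_z\big[\Xi_{zy}\sqrt{\ell_z}\big].
\end{equation}

If neither site is bad, then $n_z\le T$ and $\inf_{\xi_z}\cD_y\le T$. This event does not depend on $\xi_z$, and it implies $\cD_y\le T+1$. By Eq.~(\ref{resonance}), the expected contribution of the remaining pairs with a given $y$ is
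\[
\prec\sqrt T\,\E\Big[\mathbf 1_{\cD_y\le T+1}\sum_{z\notin\cZ_y}W_{yz}\,\Xi_{zy}\sqrt{\ell_z}\Big].
\]
By Eq.~(\ref{W}), $\sum_{z\notin\cZ_y}W_{yz}^2\ell_z\le B^2\Gamma_0^{2+c_1}\cD_y$. The Cauchy--Schwarz inequality in $z$ and Eq.~(\ref{Xi}) bound the last display by $CBT\,\Gamma_0^{c_1/2}\,\E k_y$. This is negligible. \qed

\section{Poisson statistics of the resonant neighbours}\label{app:poisson}

We prove Lemma~\ref{lem:poisson} by resampling one phase at a time, in the manner of the Chen--Stein method \cite{Chen}. Put
\[
O_{xy}=\sum_{z\in\cE_x\setminus\{y\}}\big(\osc_y\ell_z+\osc_y\ell_z^\chi\big).
\]
For all $x'$ and $y$,
\begin{equation}\label{O}
\Gamma_0\sum_{x\in\cE_{x'}}\E\,O_{xy}=\sum_{z\ne y}\Gamma_0|\cE_{x'}\cap\cE_z|\;\E\big[\osc_y\ell_z+\osc_y\ell_z^\chi\big]\prec\Gamma_0^{c_1}+B^2g_0^{1/2}.
\end{equation}
Here we used (S3) and Eq.~(\ref{osc}) for $z\notin\cZ_{x'}$, and Eq.~(\ref{omega}) for $z\in\cZ_{x'}$.

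The term of $\Lambda_x^\chi$ indexed by $y$ does not depend on $\xi_y$. For the other terms, $\osc_y\E_z[\,\cdot\,]\le\E_z[\osc_y(\,\cdot\,)]$. Hence, for $0\le t\le s$,
\begin{equation}\label{oscLambda}
\E\osc_y\Lambda_x(t)\le CB^2\,\E\,O_{xy},\qquad \E\osc_y\partial_t\Lambda_x^\chi(t)\le CB^4\,\E\,O_{xy}.
\end{equation}

For $y\in\cE_x$ let $H_y=b_{xy}^2\ell_ye^{-tb_{xy}^2\ell_y}$, so that $\E_yH_y\prec B^2\Gamma_0$. For any bounded $\Theta'$,
\[
\big|\E_y[(H_y-\E_yH_y)\Theta']\big|=\big|\E_y[H_y(\Theta'-\E_y\Theta')]\big|\le(\E_yH_y)\osc_y\Theta' .
\]
Take $\Theta'=\Theta\exp[-t(\gamma_x-b_{xy}^2\ell_y)]$, where $\Theta$ is a random variable with $|\Theta|\le1$. Multiply by $\bar\chi(x)\chi(y)m_y$, which does not depend on $\xi_y$, and sum over $y$. This gives
\begin{equation}\label{stein}
\Big|\E\big[\Theta\,\big(\gamma_x^\chi-\partial_t\Lambda_x^\chi(t)\big)e^{-t\gamma_x}\big]\Big|\prec B^4\Gamma_0\sum_{y\in\cE_x}\E\big[O_{xy}+\osc_y\Theta+\Gamma_0\big].
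\end{equation}
The term $\Gamma_0$ pays for restoring the factor $e^{-tb_{xy}^2\ell_y}$ next to $\E_yH_y$, since $\E_y\ell_y\prec\Gamma_0$.

Next, we have the identity
\[
Z_x=\int_0^s\big(\partial_t\Lambda_x(t)-\gamma_x\big)e^{-t\gamma_x}\,e^{\Lambda_x(t)-\Lambda_x(s)}\,dt,
\]
in which the last factor is at most one. By Eqs.~(\ref{oscLambda}) and (\ref{stein}),
\begin{equation}\label{stein2}
|\E[\Theta Z_x]|\prec B^6\Gamma_0\sum_{y\in\cE_x}\E\big[O_{xy}+\osc_y\Theta+\Gamma_0\big].
\end{equation}

For part (i), take $\Theta$ proportional to $\rho_x$ in Eqs.~(\ref{stein}) and (\ref{stein2}), and proportional to $\rho_x\partial_s\Lambda_x^\chi$ in Eq.~(\ref{stein2}). The normalising constants are $\prec B^4$. Now average over $x$ and exchange the sums over $x$ and $y$. By Eq.~(\ref{oscLambda}) and Eq.~(\ref{O}) with $x'=y$, the right sides are negligible.

For part (ii), note that $|Q_{x'}|\prec B^4$ and
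\[
\E Q_{x'}^2=\Gamma_0\sum_{x\in\cE_{x'}}c_{x'x}\,\E[\rho_xQ_{x'}Z_x].
\]
Apply Eq.~(\ref{stein2}) with $\Theta$ proportional to $\rho_xQ_{x'}$, and average over $x'$. The terms $O_{xy}+\Gamma_0$ are handled as in (i). For the remaining term we use $\E\osc_yZ_x\le CB^2\,\E\,O_{xy}+\mathbf 1_{y\in\cE_x}$, which gives
\[
\E\osc_yQ_{x'}\prec B^4\Big(\Gamma_0\sum_{x\in\cE_{x'}}\E\,O_{xy}+\Gamma_0|\cE_{x'}\cap\cE_y|\Big).
\]
The first term in the bracket is bounded by Eq.~(\ref{O}). The second is at most $\Gamma_0^{c_1}$ unless $y\in\cZ_{x'}$. In Eq.~(\ref{stein2}) these exceptional $y$ have total weight $\Gamma_0|\cZ_{x'}|\le\Gamma_0^{1/2}$. Hence $N^{-1}\sum_{x'}\E Q_{x'}^2$ is negligible, and so is $\av{|Q|}$. \qed

\end{document}
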